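\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{nas}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Minimax interpolation of smooth processes with periodically correlated
increments in small noise: the error exponent and the critical gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous time process with periodically correlated increments is observed
outside an interval $(-L,L)$, with noise of standard deviation at most $\eps$.
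The spectrum of the increments is only known to decay like $e^{-2\omega(|\la|)}$
in an integral sense, where $\omega$ is continuous, nondecreasing and grows at
least like a power. We determine the minimax linear interpolation error at the
worst point of the gap up to a fixed power of $2+L+1/L+\log(1/\eps)$, uniformly
in $L$ and $\eps$. The exponent is the value of an extremal problem for
subharmonic functions. We solve that problem explicitly when $\omega$ is a power
or a concave function of $\la^2$. If $\int^\infty\omega(\la)\la^{-2}d\la$
diverges, there is a sharp critical gap length as $\eps\to0$. Asymptotically it
lies between $2$ and $\pi$ times the prediction horizon, and both constants are
best possible. For the stationary density $e^{-2|\la|^\alpha}$ with $\alpha>2$
and Ornstein--Uhlenbeck noise, there are gaps whose midpoint is recovered from
the two sides together, although each side alone is asymptotically useless. For
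the squared exponential covariance we locate the critical length to within
$o(1)$ and find the limit of the error in the critical window.
\end{abstract}

\section*{Introduction}

This article is about two questions in the interpolation of a process $\xi(t)$,
$t\in\R$, with periodically correlated increments. How accurately can a missing
piece of the process be restored at a given level of noise? How long can the
missing piece be?

The theory of Kolmogorov, Wiener and Krein describes the case without noise; see
Dym and McKean \cite{DM}. A stationary process with spectral density $f$ is
determined by its past exactly when $\int\log f(\la)(1+\la^2)^{-1}d\la=-\infty$.
Every gap is then filled without error. Many smooth models are of this kind,
including the squared exponential covariance used in Gaussian process regression.
For them the interpolation error is caused entirely by the noise, and the
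classical criterion does not indicate its size.

Estimation with an uncertain spectrum goes back to Grenander \cite{Gr} and is
surveyed by Kassam and Poor \cite{KP}. Luz and Moklyachuk \cite{LMbook} developed
it for processes with stationary increments. In \cite{LM}, which is our starting
point, they combined increments with the periodic correlation of Gladyshev
\cite{Gl} and studied interpolation across an interval from noisy data. Related
prediction and interpolation problems are treated in \cite{LM2,LM3}. The paper
\cite{LM} expresses the error through the inverse of a block operator and derives
equations for least favourable densities. It assumes that the inverse spectral
density has an integrable trace. A trace class operator on an infinite dimensional
space cannot have a trace class inverse, so we work without that assumption.

Several neighbouring problems have quantitative answers. Stable continuation of
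analytic functions was studied by Demanet and Townsend \cite{DT}, Trefethen
\cite{Tr}, and Grabovsky and Hovsepyan \cite{GH}. Band-limited and other entire
functions were treated by Slepian \cite{Sl}, Landau \cite{La}, and Batenkov,
Demanet and Mhaskar \cite{BDM}. Propagation of smallness in quasianalytic classes
was studied by Hirschman \cite{Hi}, Matsaev and Sodin \cite{MS}, and Nazarov,
Sodin and Volberg \cite{NSV}. For noiseless prediction of deterministic sequences
from a finite past, see Borichev, Kononova and Sodin \cite{BKS} and the survey
\cite{BG}. Minimax interpolation from a grid is considered in \cite{ZB}.

Here we obtain one formula for interpolation across a gap that covers the Gevrey,
quasianalytic, analytic and entire cases. It remains valid when the gap grows as
the noise decreases. Let smoothness be measured by a continuous nondecreasing
function $\omega$ of at least power growth, as in Definition \ref{def:class}, and
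put $M=\log(1/\eps)$. Let $\Phi_\eps(L)$ be the infimum of $-U(0)$ over
subharmonic functions $U$ on $\C$ such that
\[
 U(z)\le L|\im z|,\qquad U(\la)\le-\min\{\omega(|\la|),M\},\quad\la\in\R .
\]
The main result, Theorem \ref{thm:main}, says that the minimax root mean square
error $R(L,\eps)$ of linear interpolation across $(-L,L)$ satisfies
\[
 \Bigl|\log\frac1{R(L,\eps)}-\Phi_\eps(L)\Bigr|\le C\log(2+L+L^{-1}+M).
\]
The same estimate holds for one stationary signal, with density proportional to
$e^{-2\omega}$, in Ornstein--Uhlenbeck noise.

Suppose that $\int^\infty\omega(\la)\la^{-2}d\la=\infty$. Then this signal can be
predicted from its noisy past up to the horizon
\begin{equation}\label{eq:H}
 H(\eps)=\frac2\pi\int_1^\infty\frac{\min\{\omega(\la),M\}}{\la^2}\,d\la .
\end{equation}
One might expect the longest recoverable gap to be $2H(\eps)$, one horizon from
each end. We prove that this is asymptotically true when $\omega$ is concave in
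$\la^2$ and false when $\omega=\la^\alpha$ with $\alpha>2$. The largest possible
gain is the factor $\pi/2$.

The tools are known ones. Subharmonic envelopes and harmonic measure in slit
domains are used as in Koosis's treatment of multiplier theorems \cite{Ko}. The
explicit solution of the extremal problem follows the pattern of the
Mhaskar--Rakhmanov--Saff method \cite{ST}. Entire functions are supplied by the
Ohsawa--Takegoshi theorem \cite{OT,Oh}, and linear estimates by the duality of
optimal recovery \cite{MR,Do}.

Section \ref{sec:prelim} defines the classes of processes and studies the extremal
problem. Section \ref{sec:proj} deals with known spectral densities. It contains
the lower bounds, the prediction horizon and the limit theorem for the squared
exponential covariance. Section \ref{sec:minimax} proves the matching minimax
upper bound and identifies the critical gap.

\section{Preliminary results}\label{sec:prelim}

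\subsection{Smooth processes with periodically correlated increments}

All processes have zero mean and are mean square continuous. We write
$\|X\|=(\E|X|^2)^{1/2}$ for a random variable $X$. Fix a period $T>0$ and integers
$\tau\ge1$, $d\ge0$. Put $h=\tau T$, $\nabla_su(t)=u(t)-u(t-s)$ and
$\nabla=\nabla_h$.

\begin{ozn}[see \cite{Gl}]
A process $y$ is periodically correlated if $\E y(t)\overline{y(s)}$ does not
change when $T$ is added to both $t$ and $s$. Its mean spectral measure $F_y$ is
the finite positive measure defined by
\[
 \frac1T\int_0^T\E y(t+s)\overline{y(t)}\,dt=\int_\R e^{i\la s}\,dF_y(\la).
\]
\end{ozn}

A \emph{weight} is a continuous even function $\R\to[0,\infty)$ that is
nondecreasing on $[0,\infty)$. Throughout the article $\omega$ is a weight with
\begin{equation}\label{eq:growth}
 \omega(0)=0,\qquad \omega(\la)\ge\la^{a_0}\ \text{ for some $a_0>0$ and all large $\la$}.
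\end{equation}
For $0<\eps\le1$ we put $M=\log(1/\eps)$ and $\Om_\eps=\min\{\omega,M\}$. Unless
stated otherwise, $C$ and $c$ are positive constants that depend only on
$\omega,d,\tau,T$. Their values may change from line to line.

\begin{ozn}\label{def:class}
The class $\cD_\eps$ consists of all pairs of mutually uncorrelated processes
$(\xi,\eta)$ such that $y=\nabla^d\xi$ and $\eta$ are periodically correlated and
\begin{equation}\label{eq:class}
 \int_\R\frac{e^{2\omega(\la)}}{1+\la^2}\,dF_y(\la)\le1,\qquad
 \sup_t\|\eta(t)\|\le\eps .
\end{equation}
\end{ozn}

These are power constraints in the spirit of \cite{LM}, with a weight that
expresses smoothness. For $d\ge1$ the signal may contain an arbitrary continuous
seasonal component, which need not be smooth.

The factor $1+\la^2$ in \eqref{eq:class} ensures that the class contains the
\emph{reference pair} $(\xi_0,\eta_0)$. This is the pair of uncorrelated
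stationary processes with spectral densities
\begin{equation}\label{eq:ref}
 f_0(\la)=\frac{e^{-2\omega(\la)}}{4^d\pi},\qquad
 g_0(\la)=\frac{\eps^2}{\pi(1+\la^2)} .
\end{equation}
Our convention is that a density $f$ gives the covariance
$\int e^{i\la t}f(\la)d\la$.

\subsection{An extremal problem for subharmonic functions}

For $L\ge0$ let $\cS(L)$ be the set of subharmonic functions $U\not\equiv-\infty$
on $\C$ for which $U(z)-L|\im z|$ is bounded above. By the maximum principle, in
each half-plane $U(z)-L|\im z|$ does not exceed the Poisson integral of $U|_\R$.

\begin{ozn}
For a weight $\Om$ put
\[
 \Phi(L;\Om)=\inf\{-U(0):\ U\in\cS(L),\ U\le-\Om\text{ on }\R\}.
\]
The error exponent is $\Phi_\eps(L)=\Phi(L;\Om_\eps)$. The critical half-length is
\[
 L_*(\eps)=\inf\{L>0:\ \Phi_\eps(L)\le1\}.
\]
\end{ozn}

The following properties are immediate. The quantity $\Phi(L;\Om)$ is
nondecreasing in $\Om$, and it is convex and nonincreasing in $L$. It lies between
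$0$ and $\sup\Om$. For $a>0$,
\begin{equation}\label{eq:scale}
 \Phi(L;\Om+a)=\Phi(L;\Om)+a,\qquad \Phi(L;\Om(a\,\cdot))=\Phi(L/a;\Om).
\end{equation}

For $b>0$ put $\varphi_b(z)=|\re\sqrt{b^2-z^2}|$. This function is continuous,
vanishes on the real rays $|x|\ge b$, and is positive and harmonic elsewhere.
Hence it is subharmonic. Moreover,
\begin{equation}\label{eq:phib}
 \max\{|\im z|,\ b-|z|\}\le\varphi_b(z)\le b+|\im z| .
\end{equation}
For a bounded weight $\Om$ define
\begin{equation}\label{eq:J}
 J(b)=\frac2\pi\int_0^{\pi/2}\Om\Bigl(\frac b{\sin\theta}\Bigr)d\theta
 =\frac{2b}\pi\int_b^\infty\frac{\Om(\la)\,d\la}{\la\sqrt{\la^2-b^2}},
 \qquad J(0)=\Om(0).
\end{equation}

\begin{lema}\label{lem:basic}
Let $\Om$ be a weight.
\begin{enumerate}
\item[(a)] If $U\in\cS(L)$ and $U\le-\Om$ on $\R$, then $U\le-\Phi(L;\Om)$ on the
whole real line.
\item[(b)] If $\Om$ is bounded, then $\Phi(L;\Om)\ge J(b)-Lb\ge\Om(b)-Lb$ for all
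$b\ge0$.
\item[(c)] If $\int_0^\infty\Om(\la)\la^{-2}d\la\le L$, then $\Phi(L;\Om)=0$. In
particular, for $k,\delta>0$,
\begin{equation}\label{eq:logweight}
 \Phi\bigl(\delta;\,k\log(1+|\cdot|)\bigr)\le k\log(1+k/\delta).
\end{equation}
\end{enumerate}
\end{lema}

\begin{proof}
(a) Fix $x_0\in\R$. The even subharmonic function $U_e(z)=\max\{U(z),U(-z)\}$ is a
subharmonic function of $z^2$. Hence $V(z)=U_e(\sqrt{z^2+x_0^2})$ is subharmonic.
Since $|\im\sqrt{z^2+x_0^2}|\le|\im z|$, we have $V\in\cS(L)$. Monotonicity of
$\Om$ gives $V\le-\Om$ on $\R$. Therefore $U(x_0)\le V(0)\le-\Phi(L;\Om)$.

(b) Let $b>0$ and let $U$ be as in (a). By \eqref{eq:phib}, the function
$U-L\varphi_b$ is subharmonic and bounded above in the plane slit along
$|x|\ge b$. The map $z\mapsto1/z$ carries the harmonic measure of this domain at
$0$ to the arcsine law on $[-1/b,1/b]$. Hence $U(0)-Lb\le-J(b)$. Clearly
$J(b)\ge\Om(b)$. The case $b=0$ is trivial.

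(c) Here $\Om(0)=0$ and
$\int_0^\infty b^{-1}d\Om(b)=\int_0^\infty\Om(\la)\la^{-2}d\la\le L$. By
\eqref{eq:phib}, the integral
\[
 U(z)=\int_0^\infty(\varphi_b(z)-b)\,\frac{d\Om(b)}b
\]
converges locally uniformly, belongs to $\cS(L)$ and vanishes at $0$. For real $x$
the quantity $\varphi_b(x)-b$ is nonpositive, and it equals $-b$ when $b\le|x|$.
Thus $U\le-\Om$ on $\R$. To obtain \eqref{eq:logweight}, use
$\log(1+|\la|)\le\log(1+b)+\log_+(|\la|/b)$ with $b=k/\delta$.
\end{proof}

Part (c) is a subharmonic form of Ingham's construction \cite{In}. The next lemma
shows that the bound in (b) is exact for the usual weights. We say that $\omega$
is \emph{concave in $\la^2$} if $v\mapsto\omega(\sqrt v)$ is concave on
$[0,\infty)$.

\begin{lema}\label{lem:explicit}
Let $\omega$ be concave in $\la^2$, or let $\omega=|\la|^\alpha$ with $\alpha>2$.
Define $J$ by \eqref{eq:J} with $\Om=\Om_\eps$. Then for $L>0$ and $0<\eps<1$,
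\begin{equation}\label{eq:explicit}
 \Phi_\eps(L)=\max_{b\ge0}\,\{J(b)-Lb\}.
\end{equation}
\end{lema}

\begin{proof}
By Lemma \ref{lem:basic}(b), only the inequality $\le$ needs a proof. Let
$\Lambda$ be the first positive point where $\omega=M$. The function $J$ is
absolutely continuous. Its derivative $j$ vanishes beyond $\Lambda$, and
\begin{equation}\label{eq:j}
 j(b)=\frac2\pi\int_b^\Lambda\frac{\omega'(\la)\,d\la}{\sqrt{\la^2-b^2}},
 \qquad0<b<\Lambda .
\end{equation}
Since $\int_x^\la s\,[(s^2-x^2)(\la^2-s^2)]^{-1/2}ds=\pi/2$, Fubini's theorem gives
\begin{equation}\label{eq:abel}
 -\Om_\eps(x)=-M+\int_x^\infty\frac{s\,j(s)\,ds}{\sqrt{s^2-x^2}},\qquad x\ge0 .
\end{equation}
Let $j_1$ be nonincreasing, with $0\le j_1\le L$ and $j_1=0$ beyond $\Lambda$.
Then $U=-M+\int\varphi_s\,(-dj_1(s))$ is an even function in $\cS(L)$. Integration
by parts gives
\begin{equation}\label{eq:abel2}
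 U(x)=-M+\int_x^\infty\frac{s\,j_1(s)\,ds}{\sqrt{s^2-x^2}},\qquad x\ge0 .
\end{equation}

Suppose first that $\omega$ is concave in $\la^2$. Then $\Om_\eps(\la)=q(\la^2)$
with $q$ concave, so $j(b)=\frac4\pi\int_0^\infty q'(b^2+v^2)dv$ is nonincreasing.
Take $j_1=\min\{j,L\}$. By \eqref{eq:abel} and \eqref{eq:abel2} we have
$U\le-\Om_\eps$ on $\R$, and
\begin{equation}\label{eq:concave}
 -U(0)=\int_0^\infty(j(b)-L)_+\,db=\max_{b\ge0}\{J(b)-Lb\}.
\end{equation}

Now let $\omega=|\la|^\alpha$ with $\alpha>2$. By rescaling $z$ and $U$ we may
assume that $M=\Lambda=1$. Then
\[
 j(b)=\frac{2\alpha}\pi\int_0^{\sqrt{1-b^2}}(b^2+v^2)^{\alpha/2-1}dv
 =\frac{2\alpha}\pi\,b^{\alpha-1}\int_{\arcsin b}^{\pi/2}\frac{d\theta}{\sin^\alpha\theta}.
\]
The first expression and Fatou's lemma give
\begin{equation}\label{eq:rise}
 \liminf_{b\to0}\frac{j(b)-j(0)}{b^2}
 \ge\frac\alpha\pi\Bigl((\alpha-2)\int_0^1v^{\alpha-4}dv-1\Bigr)>0 .
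\end{equation}
The second gives $bj'=(\alpha-1)j-\frac{2\alpha}\pi(1-b^2)^{-1/2}$. Hence $j''<0$
at every zero of $j'$ in $(0,1)$. Since $j(1)=0$, the function $j$ increases up to
a point $s_0\in(0,1)$ and then decreases. Consequently $L_0=\max_bJ(b)/b$ is
attained at a positive point, and $L_0>j(0)$.

If $L\le L_0$, the maximum in \eqref{eq:explicit} is attained at a point $b>s_0$
with $j(b)=L$. Take $j_1=L$ on $(0,b)$ and $j_1=j$ on $[b,\infty)$. Then
$U=-\Om_\eps$ on $[b,\infty)$ and $-U(0)=J(b)-Lb\ge0$. For $0\le x<b$ the function
$\chi(s)=(1-x^2/s^2)_+^{1/2}$ is nondecreasing in $s$. The measure $-dj$ is
negative before $s_0$ and positive after $s_0$. Therefore
\[
 -U(x)-\Om_\eps(x)=\int_0^b\chi(s)\,s\,(-dj(s))\ge\chi(s_0)\,(J(b)-Lb)\ge0 .
\]
This proves \eqref{eq:explicit} for $L\le L_0$. Both sides vanish at $L_0$, and
hence for all larger $L$.
\end{proof}

For $\alpha>2$ define
\begin{equation}\label{eq:kappa}
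 \kappa(\alpha)=\frac{\alpha-1}\alpha\max_{0<b\le1}
 \Bigl(\frac{\arcsin b}b+b^{\alpha-1}\int_{\arcsin b}^{\pi/2}\frac{d\theta}{\sin^\alpha\theta}\Bigr).
\end{equation}
In the notation of the last proof, $\kappa(\alpha)=L_0/j(0)$. Thus
$\kappa(\alpha)>1$. For example, $\kappa(4)\approx1.22$.

\begin{lema}\label{lem:critical}
Let $H=H(\eps)$ be given by \eqref{eq:H}.
\begin{enumerate}
\item[(a)] $H-1\le L_*\le\frac\pi2H+C$.
\item[(b)] $\Phi_\eps(L)\ge1+c(L_*-L)$ for $0<L<L_*$.
\item[(c)] If $\omega$ is concave in $\la^2$, then $L_*=H+O(1)$ as $\eps\to0$.
\item[(d)] If $\omega=|\la|^\alpha$ with $\alpha>2$, then $L_*/H\to\kappa(\alpha)$
as $\eps\to0$. Moreover, $\kappa(\alpha)\to\pi/2$ as $\alpha\to\infty$.
\end{enumerate}
\end{lema}

\begin{proof}
Fix $b_1>0$ with $\omega(b_1)\le1$.

(a) The lower bound follows from Lemma \ref{lem:basic}(b), because $J(1)\ge H$.
For the upper bound, apply Lemma \ref{lem:basic}(c) to $(\Om_\eps-1)_+$, which
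vanishes on $[0,b_1]$.

(b) Let $m=\Phi_\eps(L)>1$, and let $U\in\cS(L)$ satisfy $U\le-\Om_\eps$ on $\R$.
Put $V=U+(m-1)\varphi_{b_1}/b_1$. Then $V=U$ for real $|x|\ge b_1$. For
$|x|<b_1$, Lemma \ref{lem:basic}(a) gives $V\le-1\le-\Om_\eps$. Also
$V(0)=U(0)+m-1$. Hence $\Phi_\eps(L+(m-1)/b_1)\le1$, which means that
$L_*\le L+(m-1)/b_1$.

(c) For $M>1$, Lemma \ref{lem:explicit} gives $L_*=\sup_{b>0}(J(b)-1)/b$. For
$b\ge b_1$ this quotient is at most $J(b_1)/b_1$, since $J$ is concave and
$J(0)=0$. For $b<b_1$,
\[
 \frac{J(b)-1}b\le\frac2\pi\int_{b_1}^\infty
 \frac{(\Om_\eps(\la)-1)_+}{\la\sqrt{\la^2-b^2}}\,d\la\le\frac{J(b_1)}{b_1}.
\]
Finally, $J(b_1)/b_1=H+O(1)$. Indeed, the two kernels differ by $O(\la^{-4})$ at
infinity, and $\omega\le C(1+\la^2)$.

(d) Let $J_1$ be the function $J$ for $M=1$. Then $J(b)=MJ_1(bM^{-1/\alpha})$. The
formula for $L_*$ in (c) also holds here, so $L_*\sim L_0M^{1-1/\alpha}$. Direct
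integration gives $H\sim\frac{2\alpha}{\pi(\alpha-1)}M^{1-1/\alpha}$, and the ratio
tends to $\kappa(\alpha)$. The choice $b=1$ in \eqref{eq:kappa} and part (a) give
$\frac\pi2(1-1/\alpha)\le\kappa(\alpha)\le\frac\pi2$.
\end{proof}

\subsection{Functions that vanish outside the gap}

Let $\cG_L$ be the set of all $G\in L^1(\R)$ such that
$\int e^{i\la t}G(\la)d\la=0$ for $|t|\ge L$.

We use the following one-dimensional case of the Ohsawa--Takegoshi extension
theorem \cite{OT}, in the form given by Ohsawa \cite{Oh}. If $V$ is subharmonic on
$\C$ and $V(0)>-\infty$, then there is an entire function $F$ with
\begin{equation}\label{eq:OT}
 F(0)=1,\qquad\int_\C\frac{|F(z)|^2e^{-V(z)}}{(1+|z|^2)^2}\,dA(z)\le C_0e^{-V(0)} .
\end{equation}
Here $dA$ is area measure and $C_0$ is an absolute constant.

\begin{lema}\label{lem:mult}
Let $\Om$ be a bounded weight, let $0<\delta\le L/2$, and put
$m=\Phi(L-\delta;\Om)$. There is $G\in\cG_L$ with $\int G=1$ and
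\begin{equation}\label{eq:mult}
 0\le G(\la)\le C\Bigl(\frac L\delta\Bigr)^{10}\frac{L\,e^{m-\Om(\la)}}{(1+L|\la|)^4},
\end{equation}
where $C$ is an absolute constant.
\end{lema}

\begin{proof}
By \eqref{eq:scale} we may take $L=1$. Choose $U\in\cS(1-\delta)$ with $U\le-\Om$
on $\R$ and $U(0)\ge-m-1$. Put $\Om'=(\Om-m)_+$. Lemma \ref{lem:basic}(a),(b) gives
\[
 U(x)+m\le-\Om'(x),\qquad\Om'(x)\le|x|,\qquad x\in\R .
\]
Let $V(z)=U((1+\delta/2)z)+m$. Then $V(0)\ge-1$ and $V(z)\le(1-\delta/2)|\im z|$.
We claim that
\begin{equation}\label{eq:disc}
 V(z)\le2-\Om'(x)\qquad\text{for }x\in\R,\ |z-x|\le\delta/8 .
\end{equation}
This is clear for $|x|\le1$. For $|x|>1$ we have $V\le-\Om'(x)$ on the real
interval with centre $x$ and radius $\delta|x|/4$. Seen from $z$, the complement
of this interval has harmonic measure at most $1/|x|$. The Poisson bound gives
$V(z)\le1-\Om'(x)(1-1/|x|)$, and \eqref{eq:disc} follows.

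Take $F$ from \eqref{eq:OT}. The mean value inequality on discs of radii $1$ and
$\delta/8$ yields
\[
 |F(z)|^2\le C(1+|z|)^4e^{(1-\delta/2)|\im z|},\qquad
 |F(x)|^2\le C\delta^{-2}(1+|x|)^4e^{m-\Om(x)} .
\]
The function
\[
 G(z)=F(z)\overline{F(\bar z)}\Bigl(\frac{\sin(\delta z/16)}{\delta z/16}\Bigr)^8
\]
is entire of exponential type at most $1$ and satisfies \eqref{eq:mult}. By the
Paley--Wiener theorem, $G\in\cG_1$. Fourier inversion gives
$1=G(0)\le\pi^{-1}\int G$. Dividing $G$ by its integral finishes the proof.
\end{proof}

\section{Hilbert space projection method for small noise}\label{sec:proj}

In this section the signal and the noise are uncorrelated stationary processes
with known densities. Let $p>0$ be the density of $\zeta=\xi+\eta$. The map
$\zeta(t)\mapsto e^{i\la t}$ is an isometry into $L^2(p)$. An element $\phi$ of
$L^2(p)$ is orthogonal to all observations $\zeta(s)$, $|s|\ge L$, exactly when
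$p\bar\phi\in\cG_L$. Hence the distance from $\zeta(t)$ to their span equals
\begin{equation}\label{eq:proj}
 \sup\Bigl\{\Bigl|\int e^{i\la t}G(\la)d\la\Bigr|:\
 G\in\cG_L,\ \int\frac{|G|^2}p\,d\la\le1\Bigr\}.
\end{equation}
The distance from $\xi(t)$ to the same span differs from \eqref{eq:proj} by at
most $\|\eta(t)\|$.

\subsection{Lower bounds for the interpolation error}

Let $R_0(L,\eps)$ be the root mean square error of the optimal linear estimate of
$\xi_0(0)$ from $\xi_0(s)+\eta_0(s)$, $|s|\ge L$. For the reference pair, the
density $p=f_0+g_0$ satisfies
\begin{equation}\label{eq:p}
 c\,(1+\la^2)^{-1}e^{-2\Om_\eps(\la)}\le p(\la)\le e^{-2\Om_\eps(\la)} .
\end{equation}
Even if the whole line is observed, the mean square error is
$\int f_0g_0/p\,d\la\ge c\eps^2$. Hence $R_0\ge c(R_0+\eps)$. Together with
\eqref{eq:proj} and \eqref{eq:p}, this gives
\begin{equation}\label{eq:low}
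 R_0(L,\eps)\ge c\,\bigl\|(1+|\la|)e^{\Om_\eps}G\bigr\|_{L^2}^{-1}
 \qquad\text{for }G\in\cG_L,\ \int G=1 .
\end{equation}
Lemma \ref{lem:mult} now leads to the following theorem.

\begin{thm}\label{thm:lower}
Let $\omega$ be a weight satisfying \eqref{eq:growth}, and let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] For $0<\delta\le\min\{1,L/2\}$,
\[
 R_0(L,\eps)\ge\Bigl(\frac\delta{2+L}\Bigr)^Ce^{-\Phi_\eps(L-\delta)} .
\]
\item[(b)] For each $\gamma>0$ there is $c_\gamma>0$, independent of $L$ and
$\eps$, such that $R_0(L,\eps)\ge c_\gamma$ whenever
$L\ge\max\{1,(1+\gamma)L_*(\eps)\}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $G$ from Lemma \ref{lem:mult} with $\Om=\Om_\eps$. The norm in
\eqref{eq:low} is then at most
$C(L/\delta)^{10}(L+1/L)^{1/2}e^{\Phi_\eps(L-\delta)}$.

(b) Choose $\beta\in(0,1/2)$ with $(1-\beta)(1+\gamma)>1+\beta$. Put
$\Om^+(\la)=\Om_\eps(|\la|+1)$. Then
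$\Om^+(\la)\le\Om_\eps((1+\beta)\la)+\omega(1+1/\beta)$. By \eqref{eq:scale},
\[
 \Phi((1-\beta)L;\Om^+)\le1+\omega(1+1/\beta).
\]
Apply Lemma \ref{lem:mult} to $\Om^+$ with $\delta=\beta L$. Since $L\ge1$, the
resulting $G$ satisfies $\|(1+|\la|)e^{\Om^+}G\|_{L^1}\le C_\gamma$. The function
$G_1(\la)=\frac12\int_{\la-1}^{\la+1}G$ belongs to $\cG_L$ and has integral $1$.
Also,
\[
 (1+|\la|)e^{\Om_\eps(\la)}G_1(\la)\le\int_{\la-1}^{\la+1}(1+|s|)e^{\Om^+(s)}G(s)\,ds .
\]
By Young's inequality the right side has $L^2$ norm at most $\sqrt2\,C_\gamma$.
Apply \eqref{eq:low} to $G_1$.
\end{proof}

\subsection{Observations on one side of the gap}

To measure what is gained by using both sides, we need the corresponding threshold
for prediction. Its proof is a form of the familiar computation of the group delay
of a minimum phase filter.

\begin{thm}\label{thm:horizon}
Let $\omega$ be a weight satisfying \eqref{eq:growth} and
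\begin{equation}\label{eq:det}
 \int_1^\infty\omega(\la)\la^{-2}d\la=\infty .
\end{equation}
Fix $x>0$. As $\eps\to0$, the mean square error of the optimal linear prediction
of $\xi_0(xH(\eps))$ from $\xi_0(s)+\eta_0(s)$, $s\le0$, tends to $0$ if $x<1$. It
tends to $\E|\xi_0(0)|^2$ if $x>1$.
\end{thm}

\begin{proof}
By \eqref{eq:det}, $H\to\infty$. Let
$O(\la)=(2\pi)^{-1/2}\int_0^\infty k_\eps(t)e^{i\la t}dt$ be the outer function in
the upper half-plane with $|O|^2=p$. The mean square error of predicting
$\zeta(t)$ is $\int_0^t|k_\eps|^2$; see \cite{DM}. Since $\|\eta_0(t)\|=\eps$ and
$p\to f_0$ in $L^1$, it suffices to show that the mass of $|k_\eps|^2$
concentrates at $t=(1+o(1))H$.

Fix a small $\gamma>0$. Choose $r\ge1$ with $\int_{|\la|>r}f_0<\gamma^2$, and put
$B=r/\gamma$. Write $O=O_1O_2$ with outer factors such that $|O_1|=1$ outside
$[-B,B]$ and $|O_2|=1$ inside. The functions $\log|O_1|$ converge uniformly and
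have a fixed compact support. Their conjugate functions therefore converge in
$L^2$. After a choice of unimodular constants, $O_1$ converges in $L^2(-r,r)$.

On $(-B,B)$ we have $O_2=e^{i\theta}$, and the Cauchy--Riemann equations give
\[
 \theta'(\la)=\frac1{2\pi}\int_{|s|>B}\frac{\log(1/p(s))}{(s-\la)^2}\,ds .
\]
By \eqref{eq:p}, $|\theta'-H|\le C\gamma H$ on $(-r,r)$ for small $\eps$.

There is a smooth function $\chi$, supported in $(-r,r)$ and independent of
$\eps$, such that $\|O-\chi e^{i\theta}\|_{L^2}\le2\gamma$ for small $\eps$. Also,
for small $\eps$,
\[
 \Bigl\|\Bigl(-i\frac d{d\la}-H\Bigr)(\chi e^{i\theta})\Bigr\|_{L^2}\le C\gamma H .
\]
Plancherel's theorem and Chebyshev's inequality show that the integral of
$|k_\eps|^2$ over $|t-H|>\sqrt\gamma\,H$ is at most $C\gamma$. Let $\gamma\to0$.
\end{proof}

\subsection{The critical window for the squared exponential covariance}

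For $\omega=\la^2$ we can find the limit of the error itself. The density
$e^{-2\la^2}$ corresponds to the correlation function $e^{-t^2/8}$.

\begin{thm}\label{thm:gauss}
Let $\xi$ have density $e^{-2\la^2}$. Let the noise have density $\eps^2g$, where
$g$ is a fixed bounded integrable function and $1/g$ is bounded by a polynomial.
Fix $s,t\in\R$ and put
\[
 L=\frac4\pi\sqrt{\log(1/\eps)}+s .
\]
If $\widehat\xi(t)$ is the optimal linear estimate from the observations outside
$(-L,L)$, then
\[
 \lim_{\eps\to0}\frac{\E|\xi(t)-\widehat\xi(t)|^2}{\E|\xi(t)|^2}
 =\frac1{\sqrt{2\pi}}\int_{|v|<s}e^{-(v-t)^2/2}\,dv .
\]
In particular, the limit is zero exactly when $s\le0$.
\end{thm}

\begin{proof}
In this proof constants may depend on $g$. It is enough to find the limit of
\eqref{eq:proj} for $p=e^{-2\la^2}+\eps^2g$.

\emph{Step 1: a subharmonic function.} In the closed upper half-plane put
\[
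 w(z)=-1+\frac1{i\pi}\Bigl((1-z^2)\log\frac{z-1}{z+1}+2z\Bigr),\qquad
 w'(z)=-\frac{2z}{i\pi}\log\frac{z-1}{z+1},
\]
where the imaginary part of the logarithm lies in $[0,\pi]$. Then
$\re w(x)=-\min\{x^2,1\}$ on $\R$. We have $w(z)=-z^2+O(|z|^3)$ at $0$ and
$w(z)=-4iz/\pi+O(1)$ at infinity. The derivative of $\re w$ in the upward
direction at a real point $x\ne\pm1$ equals
\[
 \frac{2x}\pi\log\Bigl|\frac{x+1}{x-1}\Bigr|\ge0 .
\]
Hence $\re w$, extended evenly in $\im z$, belongs to $\cS(4/\pi)$.

The function $w'$ is $O(|z|)$ at $0$, is bounded at infinity, and has only
logarithmic singularities. Consequently
\begin{equation}\label{eq:holder}
 |w(z)-w(x)|\le C|z-x|^{1/2}(|z|+|x|)^{3/2},\qquad x\in\R .
\end{equation}
The same bound holds for each of the functions $b^2w(z/b)$, $b>0$.

Define a measure on $(0,\infty)$ by
$\rho_\eps((b,\infty))=(1+\eps^2e^{2b^2})^{-1}$. Its total mass is less than $1$
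and tends to $1$. The mass of each bounded set tends to $0$. Put
\[
 W_\eps(z)=\int b^2w(z/b)\,d\rho_\eps(b),\qquad
 \ell_\eps=\frac4\pi\int b\,d\rho_\eps(b)=\frac4\pi\int_0^\infty\frac{db}{1+e^{2(b^2-M)}} .
\]
Since $|b^2-M|\ge\sqrt M\,|b-\sqrt M|$, we have
$\ell_\eps=\frac4\pi\sqrt M+O(M^{-1/2})$. Thus $L-\ell_\eps\to s$. Also
$W_\eps\to-z^2$ locally uniformly in the closed half-plane, and $W_\eps$ satisfies
\eqref{eq:holder}.

Let $U_\eps$ be the even extension of $\re W_\eps$. It is subharmonic. On $\R$,
\[
 U_\eps(x)=-\int\min\{x^2,b^2\}\,d\rho_\eps(b)
 =\frac12\log\frac{e^{-2x^2}+\eps^2}{1+\eps^2},
\]
as one checks by differentiating in $x^2$. The difference
$U_\eps(z)-\ell_\eps|\im z|$ is the Poisson integral of these boundary values. For
each $\eps$ it is therefore bounded.

\emph{Step 2: the upper bound.} Let $G_\eps\in\cG_L$ and
$\int|G_\eps|^2/p\le1$. Along a subsequence, $G_\eps/\sqrt p$ converges weakly in
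$L^2$ to a function $\phi$ with $\|\phi\|_{L^2}\le1$. Since
$\sqrt p\to e^{-\la^2}$ in $L^2$,
\begin{equation}\label{eq:limit}
 \int e^{i\la t}G_\eps\,d\la\to\int e^{i\la t-\la^2}\phi(\la)\,d\la .
\end{equation}
The function $e^{iLz}G_\eps$ belongs to the Hardy space $H^2$ of the upper
half-plane, and $e^{-W_\eps-i\ell_\eps z}$ is bounded and analytic there. Their
product lies in $H^2$. Its norm is bounded uniformly in $\eps$, because
$p\le Ce^{2U_\eps}$ on $\R$.

On the real line, $\sqrt p\,e^{-W_\eps}\to1$ locally uniformly. Hence this product
converges weakly to $e^{is\la}\phi$, and so $e^{is\la}\phi\in H^2$. The same
argument for $\overline{G_\eps}$ gives $e^{is\la}\bar\phi\in H^2$. Thus $\phi$
lies in the space $PW_s$ of $L^2$ functions whose Fourier transform vanishes
outside $(-s,s)$. For $s\le0$ this space is $\{0\}$.

\emph{Step 3: the lower bound.} Let $s>0$. Apply \eqref{eq:OT} with $V=2U_\eps$.
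We obtain entire functions $F_\eps$ of exponential type at most $\ell_\eps$. The
mean value inequality on discs of radius $(1+|x|)^{-3}$, together with
\eqref{eq:holder}, gives
\[
 |F_\eps(x)|\le C(1+|x|)^5e^{U_\eps(x)} .
\]
So $|F_\eps|/\sqrt p$ is bounded by a polynomial that does not depend on $\eps$.

The family $F_\eps$ is locally bounded. If $F$ is a limit as $\eps\to0$, then
Fatou's lemma gives $\int|Fe^{z^2}|^2(1+|z|^2)^{-2}dA<\infty$. This forces
$Fe^{z^2}$ to be constant. Since $F(0)=1$, we conclude that $F_\eps\to e^{-z^2}$
locally uniformly.

Let $\phi$ have a smooth Fourier transform with compact support in $(-s,s)$. For
small $\eps$, the function $G_\eps=F_\eps\phi$ belongs to $\cG_L$. Dominated
convergence gives $\int|G_\eps|^2/p\to\|\phi\|_{L^2}^2$ and \eqref{eq:limit}. Such
functions $\phi$ are dense in $PW_s$.

By Steps 2 and 3, the quantity \eqref{eq:proj} tends to the norm of the projection
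of $e^{-i\la t-\la^2}$ onto $PW_s$. By Plancherel's theorem, the square of this
norm is $\frac12\int_{|v|<s}e^{-(v-t)^2/2}dv$. Finally,
$\E|\xi(t)|^2=\sqrt{\pi/2}$.
\end{proof}

The limit has a simple meaning. The signal is the convolution of a white noise
with a multiple of $e^{-t^2/4}$. In the limit, the error is the same as if that
white noise were observed exactly outside a smaller gap, shortened by
$\frac4\pi\sqrt{\log(1/\eps)}$ at each end.

\section{Minimax-robust method of estimation}\label{sec:minimax}

We now assume only that $(\xi,\eta)\in\cD_\eps$.

\begin{ozn}
The minimax error of interpolation across $(-L,L)$ is
\[
 R(L,\eps)=\sup_{|t|<L}\ \inf_\mu\ \sup_{(\xi,\eta)\in\cD_\eps}
 \Bigl\|\xi(t)-\int(\xi(s)+\eta(s))\,d\mu(s)\Bigr\| ,
\]
where $\mu$ runs over complex measures with finite support in $\{|s|\ge L\}$.
\end{ozn}

Clearly $R_0\le R$, and $R$ is nondecreasing in $L$. For any one pair in the
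class, the optimal estimate of a functional $\int_{-L}^La(t)\xi(t)dt$ has root
mean square error at most $R(L,\eps)\int|a|$.

\subsection{The minimax error}

Put $Q(\la)=e^{\omega(\la)}/(1+\la^2)$. Call a continuous function $u$ on $\R$
\emph{admissible} if, for some complex measure $\sigma$,
\begin{equation}\label{eq:adm}
 |u(t)|\le\eps\ \ (|t|\ge L),\qquad
 \nabla^du(t)=\int e^{i\la t}d\sigma(\la),\qquad\int Q\,d|\sigma|\le1 .
\end{equation}
We shall use the following elementary fact. For an integer $k\ge1$, the function
\begin{equation}\label{eq:long}
 \nabla_{kh}^du(t)=u(t)+\sum_{j=1}^d(-1)^j\binom dj u(t-jkh)
\end{equation}
is a sum of $k^d$ translates of $\nabla^du$. If $k=\lceil2L/h\rceil$ and
$|t|\le L$, all the points $t-jkh$ in this sum lie outside the gap.

\begin{lema}\label{lem:dual}
$R(L,\eps)\le C\bigl(\eps+\sup\{\|u\|_\infty:\ u\text{ is admissible}\}\bigr)$.
\end{lema}

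\begin{proof}
Let $\nu$ be a measure with finite support and put
$\widehat\nu(\la)=\int e^{i\la t}d\nu(t)$. Let $y=\nabla^d\xi$ satisfy
\eqref{eq:class}. The function $n(t)=\|\int y(t+s)d\nu(s)\|$ is continuous and
$T$-periodic, and
\[
 \frac1T\int_0^Tn^2\,dt=\int|\widehat\nu|^2dF_y,\qquad
 \frac1T\int_0^T|n(t+s)-n(t)|^2dt\le s^2\int\la^2|\widehat\nu|^2dF_y .
\]
The Sobolev inequality on the circle gives
\begin{equation}\label{eq:sob}
 \Bigl\|\int y\,d\nu\Bigr\|\le C\sup_\la\frac{|\widehat\nu(\la)|}{Q(\la)} .
\end{equation}

For a finitely supported measure $\rho$, define
\[
 N(\rho)=\inf\bigl\{\eps|\mu|(\R)+\sup|\widehat\nu|/Q\bigr\}.
\]
The infimum is over finitely supported $\mu,\nu$ such that $\mu$ is carried by
$\{|s|\ge L\}$ and $\int u\,d\rho=\int u\,d\mu+\int\nabla^du\,d\nu$ for every
function $u$. By \eqref{eq:long}, $N$ is a finite seminorm, and it is bounded on
the point masses $\delta_t$. By \eqref{eq:sob}, $R\le C\sup_{|t|<L}N(\delta_t)$.

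Fix $t_0$. The Hahn--Banach theorem gives a bounded function $u_0$ such that
$u_0(t_0)=N(\delta_{t_0})$ and $|\int u_0\,d\rho|\le N(\rho)$ for all $\rho$. Thus
$|u_0|\le\eps$ outside the gap, and
\[
 \Bigl|\int\nabla^du_0\,d\nu\Bigr|\le\sup|\widehat\nu|/Q .
\]
The functions $\widehat\nu/Q$ lie in $C_0(\R)$. A second application of the
Hahn--Banach theorem and the Riesz representation theorem give a measure $\sigma$
as in \eqref{eq:adm} for $u_0$.

If $d\ge1$, the function $u_0$ need not be continuous. We replace it by
\[
 u_1=\frac1n\sum_{k=1}^n\nabla_{kh}^du_0 .
\]
This is a finite linear combination of translates of $\nabla^du_0$, so it is
continuous. The measure that represents $\nabla^du_1$ is dominated by
$2^d|\sigma|$. For fixed $t$ and $j\ge1$, at most $2L/h+1$ of the points $t-jkh$
lie in the gap. Hence \eqref{eq:long} gives $|u_1-u_0|\le2^d\eps$ on $\R$ when $n$
is large. Then $2^{-d-1}u_1$ is admissible and
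$N(\delta_{t_0})\le|u_1(t_0)|+2^d\eps$.
\end{proof}

\begin{lema}\label{lem:upper}
Let $0<\delta\le\min\{1,L/2\}$, $m=\Phi_\eps(L+\delta)$ and $K=(2+L+m)/\delta$.
Every admissible function satisfies $\|u\|_\infty\le K^Ce^{-m}$.
\end{lema}

\begin{proof}
Note that $K\ge2$, $1/L\le K$ and $\eps\le e^{-m}$. Put $k=\lceil2L/h\rceil$. From
\eqref{eq:long} we get the rough bound $\|u\|_\infty\le K^C$. Define
\[
 G(z)=\int_{-L}^Lu(t)e^{-izt}dt,\qquad\theta=\frac L{L+\delta/2},\qquad
 r=\frac{1-\theta}2 .
\]
Then $4/5\le\theta<1$ and $1/r\le4K$. For real $\la$ write $X=K(1+|\la|)$.

\emph{Step 1.} We prove that
\begin{equation}\label{eq:step1}
 |G(\la)|\le X^Ce^{-\Om_\eps(\theta\la)},\qquad\la\in\R .
\end{equation}
For $|\la|\le1$ this follows from the rough bound. Let $|\la|>1$, and let $\la_0$
be a nearest point of $(2\pi/h)\mathbb Z$. By continuity we may assume
$\la\ne\la_0$. Define
\[
 e_\la(t)=\frac{e^{-i\la t}-P(t)}{(1-e^{-i\la h})^d}.
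\]
Here $P=0$ if $|\la-\la_0|\ge r$. Otherwise
\[
 P(t)=e^{-i\la_0t}\sum_{j<d}\frac{(-i(\la-\la_0)t)^j}{j!}.
\]
Let $\nabla^*\psi(t)=\psi(t)-\psi(t+h)$. Then $(\nabla^*)^de_\la=e^{-i\la t}$. Since
$|1-e^{-i\la h}|\ge c|\la-\la_0|$, Taylor's formula gives
$|e_\la(t)|\le C(r^{-d}+|t|^d)$.

We next cut off $e_\la$ by a band-limited function. Let
$n=\lceil\Om_\eps(\la)\rceil+d+2$. Lemma \ref{lem:basic}(b) gives
$\Om_\eps(\la)\le m+(L+\delta)|\la|$, so $n\le CX$. Let $q$ be the probability
density proportional to
\[
 \Bigl(\frac{\sin(rt/2n)}{rt/2n}\Bigr)^{2n}.
\]
Its Fourier transform vanishes outside $[-r,r]$. From
$\int(\sin x/x)^{2n}dx\ge cn^{-1/2}$ and $|\sin x/x|\le1/|x|$ we obtain
\[
 \int_{|t|>6n/r}q(t)\,dt\le Ce^{-n},\qquad\int|t|^dq(t)\,dt\le C(n/r)^d .
\]
Let $W$ be the convolution of $q$ with the indicator of $|t|\le L+dh+6n/r$. Then
$|1-W|\le Ce^{-n}$ on $|t|\le L+dh$. Put $\psi=We_\la$ and
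$\phi=(\nabla^*)^d\psi$. These functions have the following properties:
\begin{itemize}
\item $\|\psi\|_{L^1}+\|\phi\|_{L^1}\le X^C$;
\item $|\phi(t)-e^{-i\la t}|\le X^Ce^{-n}$ for $|t|\le L$;
\item $\int\psi(t)e^{ist}dt=0$ for $|s-\la|>2r$.
\end{itemize}
Since $|\la|-2r\ge\theta|\la|$, it follows that
\[
 \Bigl|\int u\phi\,dt\Bigr|=\Bigl|\int\psi\,\nabla^du\,dt\Bigr|
 \le X^C\,|\sigma|([\la-2r,\la+2r])\le X^Ce^{-\omega(\theta\la)} .
\]
The integral of $|u\phi|$ over $|t|\ge L$ is at most $X^C\eps$. Replacing $\phi$
by $e^{-i\la t}$ on the gap changes the integral by at most $X^Ce^{-n}$. This
proves \eqref{eq:step1}.

\emph{Step 2.} We prove that
\begin{equation}\label{eq:step2}
 |G(\la)|\le X^Ce^{-m},\qquad\la\in\R .
\end{equation}
We may assume $G\not\equiv0$. The function $U(z)=\log|G(z/\theta)|$ belongs to
$\cS(L+\delta/2)$. By \eqref{eq:step1}, there is a constant $C_1$ with
\[
 U(x)\le C_1\log(K(1+|x|))-\Om_\eps(x),\qquad x\in\R .
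\]
By \eqref{eq:logweight}, there is $U_1\in\cS(\delta/2)$ with
$U_1(x)\le-C_1\log(1+|x|)$ on $\R$ and $U_1(0)\ge-C\log K$. For real $x_0$, the
function
\[
 U(z)+U_1(z-x_0)-C_1\log(K(1+|x_0|))
\]
belongs to $\cS(L+\delta)$ and does not exceed $-\Om_\eps$ on $\R$. By Lemma
\ref{lem:basic}(a), its value at $x_0$ is at most $-m$. Taking $x_0=\theta\la$
gives \eqref{eq:step2}.

\emph{Step 3.} Let $A=\|u\|_\infty$. We may assume $A\ge2^{d+3}e^{-m}$. Then $A$
is attained at a point $t_1$ of the gap. The function $v=\nabla_{kh}^du$ satisfies
$\|v\|_\infty\le2^dA$, and $|v-u|\le2^d\eps\le A/8$ on $[-L,L]$. It is the Fourier
transform of a measure dominated by $k^d|\sigma|$.

By \eqref{eq:growth} and $m\le K$, there is $B$ with $1\le B\le K^C$ and
\[
 k^d\int_{|\la|>B}|\la|\,d|\sigma|\le e^{-m}\le A .
\]
Split $v$ at the frequency $B$ and apply Bernstein's inequality to the low
frequency part. This gives $\|v'\|_\infty\le K^CA$. Hence $|u-u(t_1)|\le A/2$ on
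an interval $I\subset[-L,L]$ of length $K^{-C}$.

Rescale a fixed smooth probability density of compact support to a density $\chi$
supported in $I$. Parseval's formula and \eqref{eq:step2} give
\[
 \frac A2\le\Bigl|\int u\chi\,dt\Bigr|
 \le\frac1{2\pi}\int|G|\,|\widehat\chi|\,d\la\le K^Ce^{-m}.\qedhere
\]
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $\omega$ be a weight satisfying \eqref{eq:growth}. There is a constant $C$,
depending only on $\omega,d,\tau,T$, with the following property. For all $L>0$,
$0<\eps\le1$ and $0<\delta\le\min\{1,L/2\}$,
\begin{multline}\label{eq:main}
 \Bigl(\frac\delta{2+L}\Bigr)^Ce^{-\Phi_\eps(L-\delta)}\le R_0(L,\eps)\le R(L,\eps)\\
 \le\Bigl(\frac{2+L+\Phi_\eps(L+\delta)}\delta\Bigr)^Ce^{-\Phi_\eps(L+\delta)} .
\end{multline}
In particular,
\begin{equation}\label{eq:main2}
 \Bigl|\log\frac1{R(L,\eps)}-\Phi_\eps(L)\Bigr|
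 \le C\log\Bigl(2+L+\frac1L+\log\frac1\eps\Bigr),
\end{equation}
and the same holds for $R_0$. If $\omega$ is concave in $\la^2$, or if
$\omega=|\la|^\alpha$ with any $\alpha>0$, then
\[
 \Phi_\eps(L)=\max_{b\ge0}\Bigl\{\frac2\pi\int_0^{\pi/2}
 \min\Bigl\{\omega\Bigl(\frac b{\sin\theta}\Bigr),\log\frac1\eps\Bigr\}d\theta-Lb\Bigr\}.
\]
\end{thm}

\begin{proof}
The bounds \eqref{eq:main} follow from Theorem \ref{thm:lower}(a) and Lemmas
\ref{lem:dual} and \ref{lem:upper}. The function $\Phi_\eps$ is convex and
nonincreasing on $[0,\infty)$, with values in $[0,M]$. Hence
$\Phi_\eps(L-\delta)-\Phi_\eps(L+\delta)\le4\delta M/L$. The choice
$\delta=\min\{1,L/2\}/(1+M)$ gives \eqref{eq:main2}. The last formula is Lemma
\ref{lem:explicit}; it is trivial for $\eps=1$.
\end{proof}

Thus the stationary densities \eqref{eq:ref} are least favourable in $\cD_\eps$,
up to the factor allowed by \eqref{eq:main2}, for all gaps at once. The period,
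the step and the order of the increments enter only through the constant $C$.

\subsection{The critical length of the gap}

\begin{thm}\label{thm:threshold}
Let $\omega$ be a weight satisfying \eqref{eq:growth} and \eqref{eq:det}. Then
$L_*(\eps)\to\infty$ as $\eps\to0$. For each $\gamma\in(0,1)$ there is
$c_\gamma>0$ such that, for all small $\eps$,
\[
 \begin{aligned}
 R_0(L,\eps)\le R(L,\eps)&\le e^{-c_\gamma L_*(\eps)}&&\text{if }L\le(1-\gamma)L_*(\eps),\\
 R(L,\eps)\ge R_0(L,\eps)&\ge c_\gamma&&\text{if }L\ge(1+\gamma)L_*(\eps).
 \end{aligned}
\]
Moreover,
\[
 1\le\liminf_{\eps\to0}\frac{L_*(\eps)}{H(\eps)}
 \le\limsup_{\eps\to0}\frac{L_*(\eps)}{H(\eps)}\le\frac\pi2 ,
\]
and neither constant can be improved for this family of weights. The ratio tends
to $1$ if $\omega$ is concave in $\la^2$. It tends to $\kappa(\alpha)>1$ if
$\omega=|\la|^\alpha$ with $\alpha>2$.
\end{thm}

\begin{proof}
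By \eqref{eq:det}, $H\to\infty$. The statements about $L_*$ now follow from Lemma
\ref{lem:critical}. The lower bound for the error is Theorem \ref{thm:lower}(b).
For the upper bound it suffices to take $L=(1-\gamma)L_*$. Lemma
\ref{lem:critical}(b) gives $\Phi_\eps(L+1)\ge c(\gamma L_*-1)$. Apply
\eqref{eq:main} with $\delta=1$.
\end{proof}

The reference densities are even, so Theorem \ref{thm:horizon} applies in both
directions of time. Comparing it with Theorem \ref{thm:threshold} gives the
following statement.

\begin{nas}
Let $\omega=|\la|^\alpha$ with $\alpha>2$. Let $L=xH(\eps)$, where
$1<x<\kappa(\alpha)$ is fixed. Consider the reference pair as $\eps\to0$. The
optimal linear estimate of $\xi_0(0)$ from the observations on $(-\infty,-L]$
tends to $0$ in mean square. So does the optimal linear estimate from
$[L,\infty)$. The optimal linear estimate from both half-lines tends to $\xi_0(0)$
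in mean square.
\end{nas}

\subsection{Minimax errors in some special classes}

We evaluate the exponent in an entire, an analytic and a quasianalytic class. The
statements hold for $R_0$ as well as for $R$.

\begin{nas}
\begin{enumerate}
\item[(a)] Let $\omega=\la^2$, $0<\eps<1$ and $x=\pi L/(4\sqrt M)$. Then
\eqref{eq:main2} holds with
\[
 \Phi_\eps(L)=\frac{2M}\pi\Bigl(\arccos x-x\sqrt{1-x^2}\Bigr)\quad\text{for }x\le1,
\]
and $\Phi_\eps(L)=0$ for $x\ge1$.
\item[(b)] Let $\omega=a|\la|$ with $a>0$. Then \eqref{eq:main2} holds with
\[
 \Phi_\eps(L)=\frac{2M}\pi\arcsin\frac1{\cosh(\pi L/2a)} .
\]
As $\eps\to0$, $L_*(\eps)=\frac{2a}\pi\log\log(1/\eps)+O(1)$.
\item[(c)] Let $\omega=|\la|/\log(e+|\la|)$. For fixed $L>0$,
\[
 \lim_{\eps\to0}\frac{\log\log(1/R(L,\eps))}{\log\log(1/\eps)}=e^{-\pi L/2}.
\]
\end{enumerate}
\end{nas}

\begin{proof}
All three weights are concave in $\la^2$, the last two because they are increasing
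and concave in $\la\ge0$. So $\Phi_\eps(L)=\int(j-L)_+\,db$ by \eqref{eq:concave}.
Formula \eqref{eq:j} gives $j(b)=\frac4\pi\sqrt{M-b^2}$ in case (a) and
$j(b)=\frac{2a}\pi\operatorname{arcosh}(M/ab)$ in case (b). Integration gives the
stated exponents. The formula for $L_*$ follows from Lemma \ref{lem:critical}(c).

In case (c) we have $\omega'(\la)\sim1/\log\la$ and $\log\Lambda\sim\log M$. By
\eqref{eq:j}, $j(\Lambda^\beta)\to\frac2\pi\log(1/\beta)$ for each fixed
$\beta\in(0,1)$. Put $\beta_0=e^{-\pi L/2}$. If $\beta<\beta_0$, then
$\Phi_\eps(L)\ge\Lambda^\beta(j(\Lambda^\beta)-L)$, and the last factor has a
positive limit. If $\beta>\beta_0$, then for small $\eps$
\[
 \Phi_\eps(L)\le J(\Lambda^\beta)\le C\Lambda^\beta\log\Lambda,
\]
because $\Om_\eps\le\min\{|\la|,\Lambda\}$. Thus
$\log\Phi_\eps(L)\sim\beta_0\log M$. Apply \eqref{eq:main} with fixed $\delta$,
and then let $\delta\to0$.
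\end{proof}

In (b), the ratio $\Phi_\eps(L)/M$ is the harmonic measure at $0$ of the two
observed half-lines in the strip $|\im z|<a$. For a fixed gap this agrees with the
two-constants law of analytic continuation; compare \cite{Tr,GH}.

\section{Conclusions}

We have determined the minimax linear error of interpolation across a gap for
smooth processes with periodically correlated increments observed with noise. The
result holds for every continuous nondecreasing smoothness weight of at least
power growth. It is uniform in the gap and the noise level, and it is exact up to
the logarithmic remainder in \eqref{eq:main2}. It uses no minimality condition.

When the Krein integral diverges, the error changes from exponentially small to
bounded below at a critical gap length. For weights concave in $\la^2$ this length
is asymptotically twice the prediction horizon. For the weights $|\la|^\alpha$
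with $\alpha>2$ it is larger, by a factor that approaches the largest possible
value $\pi/2$ as $\alpha$ grows.

The exact limit of the error in the critical window has been found only for the
stationary squared exponential model. We have not determined the optimal remainder
in \eqref{eq:main2} or an exactly least favourable pair. Spectral weights that are
not monotone are not covered.

\begin{thebibliography}{99}

\bibitem{BG} N.~M. Babayan and M.~S. Ginovyan, Asymptotic behavior of the
prediction error for stationary sequences, \emph{Probab. Surv.} 20 (2023),
664--721.

\bibitem{BDM} D.~Batenkov, L.~Demanet and H.~N. Mhaskar, Stable soft extrapolation
of entire functions, \emph{Inverse Problems} 35 (2019), 015011.

\bibitem{BKS} A.~Borichev, A.~Kononova and M.~Sodin, Notes on the Szeg\H{o}
minimum problem. I. Measures with deep zeroes, \emph{Israel J. Math.} 240 (2020),
725--743.

\bibitem{DT} L.~Demanet and A.~Townsend, Stable extrapolation of analytic
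functions, \emph{Found. Comput. Math.} 19 (2019), 297--331.

\bibitem{Do} D.~L. Donoho, Statistical estimation and optimal recovery,
\emph{Ann. Statist.} 22 (1994), 238--270.

\bibitem{DM} H.~Dym and H.~P. McKean, \emph{Gaussian Processes, Function Theory,
and the Inverse Spectral Problem}, Academic Press, 1976.

\bibitem{Gl} E.~G. Gladyshev, Periodically and almost-periodically correlated
random processes with a continuous time parameter, \emph{Theory Probab. Appl.} 8
(1963), 173--177.

\bibitem{GH} Y.~Grabovsky and N.~Hovsepyan, Explicit power laws in analytic
continuation problems via reproducing kernel Hilbert spaces, \emph{Inverse
Problems} 36 (2020), 035001.

\bibitem{Gr} U.~Grenander, A prediction problem in game theory, \emph{Ark. Mat.} 3
(1957), 371--379.

\bibitem{Hi} I.~I. Hirschman, On the behaviour of Fourier transforms at infinity
and on quasi-analytic classes of functions, \emph{Amer. J. Math.} 72 (1950),
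200--213.

\bibitem{In} A.~E. Ingham, A note on Fourier transforms, \emph{J. London Math.
Soc.} 9 (1934), 29--32.

\bibitem{KP} S.~A. Kassam and H.~V. Poor, Robust techniques for signal processing:
a survey, \emph{Proc. IEEE} 73 (1985), 433--481.

\bibitem{Ko} P.~Koosis, \emph{The Logarithmic Integral}, vols. I and II, Cambridge
University Press, 1988 and 1992.

\bibitem{La} H.~J. Landau, Extrapolating a band-limited function from its samples
taken in a finite interval, \emph{IEEE Trans. Inform. Theory} 32 (1986), 464--470.

\bibitem{LMbook} M.~Luz and M.~Moklyachuk, \emph{Estimation of Stochastic
Processes with Stationary Increments and Cointegrated Sequences}, ISTE and Wiley,
2019.

\bibitem{LM} M.~Luz and M.~Moklyachuk, Minimax interpolation of continuous time
stochastic processes with periodically correlated increments observed with noise,
arXiv:2307.02676.

\bibitem{LM2} M.~Luz and M.~Moklyachuk, Prediction problem for continuous time
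stochastic processes with periodically correlated increments observed with noise,
arXiv:2401.08642.

\bibitem{LM3} M.~Luz and M.~Moklyachuk, Robust interpolation of sequences with
periodically stationary multiplicative seasonal increments, arXiv:2511.07254.

\bibitem{MS} V.~Matsaev and M.~Sodin, Asymptotics of Fourier and Laplace
transforms in weighted spaces of analytic functions, \emph{St. Petersburg Math.
J.} 14 (2003).

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, A survey of optimal recovery, in
\emph{Optimal Estimation in Approximation Theory}, Plenum, 1977, 1--54.

\bibitem{NSV} F.~Nazarov, M.~Sodin and A.~Volberg, Lower bounds for quasianalytic
functions. I. How to control smooth functions, \emph{Math. Scand.} 95 (2004),
59--79.

\bibitem{Oh} T.~Ohsawa, On the extension of $L^2$ holomorphic functions II,
\emph{Publ. Res. Inst. Math. Sci.} 24 (1988), 265--275.

\bibitem{OT} T.~Ohsawa and K.~Takegoshi, On the extension of $L^2$ holomorphic
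functions, \emph{Math. Z.} 195 (1987), 197--204.

\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External
Fields}, Springer, 1997.

\bibitem{Sl} D.~Slepian, Some asymptotic expansions for prolate spheroidal wave
functions, \emph{J. Math. and Phys.} 44 (1965), 99--140.

\bibitem{Tr} L.~N. Trefethen, Quantifying the ill-conditioning of analytic
continuation, \emph{BIT Numer. Math.} 60 (2020), 901--915.

\bibitem{ZB} A.~Zaytsev and E.~Burnaev, Minimax error of interpolation and optimal
design of experiments for variable fidelity data, arXiv:1610.06731.

\end{thebibliography}

\end{document}
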